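# Sharp Limits for Exponential Reward-Weighted SFT: How Temperature Sets the Exponent under Stochastic Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential reward-weighted SFT (Exp-RSFT) imitates logged trajectories with weights $\exp(R/\lambda)$. Chidambaram et al. (2026) prove robustness guarantees for it in contextual bandits and state that they carry over to MDPs. We determine how far such guarantees can go when transitions are stochastic and total returns lie in $[0,R_{\max}]$.

An event of logging probability $\delta$ has probability at most $8\delta^\alpha$ under the noiseless, infinite-data policy, where $\alpha=1-\tanh(R_{\max}/4\lambda)$. This holds at every horizon and temperature, and long episodes approach $\delta^\alpha$. From this bound we obtain, up to universal constants, the worst-case loss without noise and the worst-case cost of sub-Gaussian noise. We also find the minimax rate, over all horizons and in total variation, for learning this policy from $n$ noiseless trajectories with a finite realizable class. The rate is $n^{-1/2}$ when $\lambda>R_{\max}/\log 9$, it is $\sqrt{\log n/n}$ at that threshold, and it is $n^{-\alpha}$ below it.

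## 1. Introduction

Reward-weighted fine-tuning is an attractive way to post-train a generative recommender, because it needs neither a reward model nor propensities. For contextual bandits, Chidambaram et al. (2026) show that exponential weights improve on the logging policy, up to a noise cost of order $R_{\max}\sigma\sqrt{\log(|\mathcal A|/\delta)}/\lambda$. Their Section 5 extends the method to sessions by weighting whole trajectories, and asserts the same guarantees.

That extension analyzes the reweighted trajectory distribution. A deployed policy, however, controls only the recommendations, while user responses keep their original law. Two difficulties follow.

- **Luck.** The weights credit an action for favorable responses that it cannot reproduce.
- **Compounding shift.** In the reweighted distribution, the tilts of actions and of responses multiply to a bounded weight. Deployment keeps only the action tilts, whose product can be arbitrarily large.

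We quantify both effects for finite MDPs with total return in $[0,R_{\max}]$.

- **Temperature sets the coverage exponent.** With exact rewards and infinite data, the worst-case deployment probability of an event with logging probability $\delta$ is $\delta^\alpha$, up to a factor of 8 (Theorem 4.1).
- **Both parts of the bandit guarantee change.** Without noise, the worst-case loss against the logging policy has order $R_{\max}\min\{1,(R_{\max}/\lambda)^3\}$ (Proposition 4.2). At horizon $T$, the worst-case cost of sub-Gaussian noise is amplified by $\min\{\sqrt T,e^{R_{\max}/4\lambda}\}$, until it saturates at order $R_{\max}$ (Theorem 4.4). Neither bound depends on the number of states or actions.
- **Learning slows down once the weights span a ratio above 9.** Exp-RSFT learns its own limit at the minimax rate in total variation, given exact rewards and a finite realizable class. Above ratio 9 that rate is polynomially slower than $n^{-1/2}$, even for an algorithm that knows the logging policy and the transitions (Theorem 5.1).

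## 2. Related Literature

Exponential reward weighting goes back to Peters and Schaal (2007). Its optimism in stochastic environments, and that of related methods, is well known (Levine, 2018; Paster et al., 2022). The example in Proposition 4.2 is of this familiar kind. What we add there is a matching upper bound for all horizons.

Finite-sample analyses of related methods leave distribution shift as a parameter. Brandfonbrener et al. (2022) assume a bounded occupancy ratio and return coverage, and obtain an error of order $T^2n^{-1/4}$ for return-conditioned learning. Russo (2026, Proposition 6.1) bounds the deployment error of success conditioning through a worst-case occupancy ratio, which equals one under deterministic transitions. Foster et al. (2024) give horizon-free bounds for behavior cloning, where the data come from the target policy. We bound the shift from the temperature alone.

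The closest work is Liu (2026). It shows that under stochastic transitions the KL-regularized optimal policy can have an unbounded likelihood ratio to its reference. In a range of temperatures, the reference still covers path events up to a power law, which gives polynomial sample complexity. The idea of power-law path coverage thus appears there first. Under stochastic transitions, Exp-RSFT converges to a different policy. For that policy we find the exact exponent at every temperature, together with matching statistical lower bounds.

Our proof uses Burkholder's (1984) method of separately concave functions, applied to a bi-martingale in the sense of Aumann and Hart (1986). Its building blocks resemble the truncated determinants of Šverák (1992). The extremal MDP is an analogue of Faraco's (2003) staircase laminates; Boros et al. (2013) discuss the link between laminates and martingales.

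## 3. Background

### 3.1 Problem Setting

An *instance* is a finite MDP of horizon $T$ together with a logging policy $\pi_\beta$. A trajectory is $\tau=(s_1,a_1,\dots,s_T,a_T)$, and $h_t=(s_1,a_1,\dots,s_t)$ is a history. The return $R(\tau)=\sum_t r(s_t,a_t)$ lies in $[0,R_{\max}]$. A policy $\pi$ has trajectory law $P^\pi$ and value $V^\pi=\mathbb E_{P^\pi}R$.

Policies may depend on the whole history, although those in our examples are Markov. An episode that ends early stays in an absorbing state with no reward. We write $P$ and $\mathbb E$ for the law and expectation under $\pi_\beta$. Throughout,

$$
m=e^{R_{\max}/2\lambda},\qquad p=\frac{m+1}{m-1},\qquad \alpha=1-\frac1p=\frac{2}{m+1}=1-\tanh\frac{R_{\max}}{4\lambda}.
$$

### 3.2 Exponential Reward Weighting over Trajectories

Let $w=e^{R/\lambda}\in[1,m^2]$. Given $n$ independent logged trajectories and a class $\Pi$, Exp-RSFT returns

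$$
\hat\pi\in\arg\max_{\pi\in\Pi}\ \sum_{i=1}^n w(\tau^i)\sum_{t=1}^T\log\pi(a^i_t\mid h^i_t).
$$

For a trajectory prefix $v$ of positive probability, let $W(v)=\mathbb E[w\mid v]$. Maximizing the population objective separately at each history gives the *target policy*

$$
\pi^*_\lambda(a\mid h)=\pi_\beta(a\mid h)\,\frac{W(h,a)}{W(h)}. \tag{1}
$$

We write $P^*$ and $\mathbb E^*$ for its law and expectation.

**Observation 3.1 (Training and Deployment Laws).** Let $Q=wP/\mathbb E w$ be the reweighted law. Since $Q(v)=P(v)W(v)/\mathbb Ew$, actions under $Q$ follow $\pi^*_\lambda$, but transitions are tilted too. If transitions are deterministic, the ratios in (1) telescope. In that case $P^*$ and $Q$ agree given $s_1$, and $P^*\le m^2P$.

The MDP argument of Chidambaram et al. concerns $Q$. Our results concern $P^*$.

## 4. Theoretical Analysis

We start with exact rewards and ask how often the target policy can produce an event that is rare in the logs (proof in Appendix A.1).

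**Theorem 4.1 (Sharp Coverage Exponent).** *For every instance, every $\lambda>0$ and every set $\mathcal E$ of trajectories,*

$$
P^*(\mathcal E)\le 8\,P(\mathcal E)^{\alpha}.
$$

*Conversely, for every $\lambda>0$ and $\delta\in(0,1)$, there are two-action instances of growing horizon and events with $P(\mathcal E)\to\delta$ and $P^*(\mathcal E)\to\delta^\alpha$.*

For example, $R_{\max}=4$ and $\lambda=1$ give $\alpha\approx0.24$. An event of logging probability $10^{-12}$ can then have deployment probability above $10^{-3}$. Deterministic transitions would keep it below $10^{-10}$.

Changing the shape of the weight does not help. The upper bound uses only $1\le w\le m^2$, and the example uses only the returns $0$ and $R_{\max}$. Every positive increasing weight function with ratio $m^2$ therefore has the same exponent.

To compare with the logging policy, Chidambaram et al. split the change in value into a noiseless gain and a noise cost. In bandits the gain is nonnegative. The next result gives its worst case in MDPs (proof in Appendix A.3).

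**Proposition 4.2 (Loss without Noise).** *Every instance satisfies*

$$
V^{\pi_\beta}-V^{\pi^*_\lambda}\le 2R_{\max}\min\{1,(R_{\max}/\lambda)^3\}.
$$

*For every $\lambda$, an instance with $T=2$ attains this bound up to a universal constant.*

At $\sigma=0$ the bandit theorems promise no loss, so they do not extend unchanged to the deployed policy. We turn to the noise cost. As in their analysis, the noise is drawn once and then held fixed.

**Assumption 4.3 (Sub-Gaussian Return Noise).** The observed return is $R(\tau)+\xi(\tau)$, where $\mathbb E_\xi e^{s\xi(\tau)}\le e^{\sigma^2s^2/2}$ for all $\tau$ and all real $s$. The dependence across trajectories is arbitrary.

Let $\pi_\lambda$ be the policy (1) computed from the observed returns (proof in Appendix A.4).

**Theorem 4.4 (Sharp Cost of Noise).** *For $\delta\in(0,1)$, let*

$$
\Delta=R_{\max}\min\left\{1,\ \frac\sigma\lambda\,\min\{\sqrt T,\,e^{R_{\max}/4\lambda}\}\sqrt{\log(2/\delta)}\right\}.
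$$

*(a) Under Assumption 4.3, every instance satisfies $|V^{\pi^*_\lambda}-V^{\pi_\lambda}|\le7\Delta$ with probability at least $1-\delta$.*

*(b) There is a universal $c>0$ with the following property. For all $T,\lambda,\sigma,R_{\max}$ and $\delta\le1/16$, some instance satisfying Assumption 4.3 has $V^{\pi^*_\lambda}-V^{\pi_\lambda}\ge c\Delta$ with probability at least $\delta$. It has at most three actions per state, and independent noise at just two state-action pairs.*

In a bandit, the noise cost is small once $\sigma\ll\lambda$. In a long session, noise of size $\lambda e^{-R_{\max}/4\lambda}$ can already cost a constant fraction of $R_{\max}$.

## 5. Extension to the Finite-Sample Setting

We now return to exact rewards and ask how fast the target can be learned. Define

$$
\psi(u)=\begin{cases}\sqrt u,&\lambda>R_{\max}/\log 9,\\[2pt] \sqrt{u\log(1/u)},&\lambda=R_{\max}/\log 9,\\[2pt] u^{\alpha},&\lambda<R_{\max}/\log 9.\end{cases}
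$$

The three cases correspond to $\alpha>1/2$, $\alpha=1/2$ and $\alpha<1/2$ (proof in Appendix A.5).

**Theorem 5.1 (Minimax Rate).** *There are $c,C>0$, depending only on $R_{\max}/\lambda$, such that the following hold for all integers $d\ge1$ and $n\ge Cd$.*

*(a) At any horizon, if $\pi^*_\lambda\in\Pi$ and $|\Pi|\le2^d$, then Exp-RSFT satisfies*

$$
\mathbb E_{\rm data}\,D_{\rm TV}(P^{\hat\pi},P^*)\le C\,\psi(d/n).
$$

*Its expected value error is therefore at most $CR_{\max}\psi(d/n)$.*

*(b) There is a family of $2^d$ instances, of horizon at most $C\log^{3/2}(n/d)$, on which every algorithm has worst-case expected total variation error at least $c\,\psi(d/n)$. Here $\Pi$ is the set of their targets, and the algorithm may output any policy.*

*(c) If $\lambda<R_{\max}/\log9$, these instances share one logging policy and one transition kernel. Every algorithm with outputs in $\Pi$ then has, on one of them,*

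$$
V^{\pi^*_\lambda}-\mathbb E_{\rm data}V^{\hat\pi}\ge cR_{\max}(d/n)^\alpha.
$$

With deterministic transitions, the proof of (a) and the bound $P^*\le m^2P$ give the rate $\sqrt{d/n}$ at every fixed temperature. With stochastic transitions and $\lambda$ below the threshold, error $\varepsilon$ requires on the order of $d\,\varepsilon^{-(m+1)/2}$ trajectories. The exponent of the sample complexity thus grows exponentially in $R_{\max}/\lambda$.

## 6. Limitations

These are worst-case results, and we run no experiments. The quantity $R_{\max}$ bounds the total return, so with dense rewards it grows with $T$.

Proposition 4.2 and Theorem 4.4 are each tight, but we do not claim that their sum is. In Theorem 4.4(b), trajectories through the same state-action pair share its noise. We prove no such lower bound for noise that is independent across trajectories.

Theorem 5.1 assumes realizability and measures error against the Exp-RSFT target. It does not prevent a policy outside $\Pi$ from earning more than that target.

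## Impact Statement

This work is theoretical. It suggests that behavior which is very rare in session logs should not be assumed rare after reward-weighted fine-tuning.

## References

- Aumann, R. and Hart, S. (1986). Bi-convexity and bi-martingales. *Israel J. Math.* 54.
- Boros, N., Székelyhidi, L. and Volberg, A. (2013). Laminates meet Burkholder functions. arXiv:1109.4865.
- Brandfonbrener, D., Bietti, A., Buckman, J., Laroche, R. and Bruna, J. (2022). When does return-conditioned supervised learning work for offline reinforcement learning? arXiv:2206.01079.
- Burkholder, D. (1984). Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.* 12.
- Chidambaram, K., Krishnamurthy, S. K., Xu, Q., Hsiao, K.-J. and Bhattacharya, M. (2026). Robust post-training for generative recommenders: Why exponential reward-weighted SFT outperforms RLHF. arXiv:2603.10279.
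- Faraco, D. (2003). Milton's conjecture on the regularity of solutions to isotropic equations. *Ann. Inst. H. Poincaré C* 20.
- Foster, D., Block, A. and Misra, D. (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007.
- Garsia, A. (1973). *Martingale Inequalities.* Benjamin.
- Levine, S. (2018). Reinforcement learning and control as probabilistic inference. arXiv:1805.00909.
- Liu, A. (2026). Offline KL-regularized reinforcement learning with stochastic transitions. arXiv:2611.17603.
- Paster, K., McIlraith, S. and Ba, J. (2022). You can't count on luck. *NeurIPS.*
- Peters, J. and Schaal, S. (2007). Reinforcement learning by reward-weighted regression for operational space control. *ICML.*
- Russo, D. (2026). Success conditioning as policy improvement. arXiv:2601.18175.
- Šverák, V. (1992). New examples of quasiconvex functions. *Arch. Rational Mech. Anal.* 119.
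- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation.* Springer.

## Appendix A. Proofs

### A.1 Theorem 4.1 Proof

**Step 1: Two martingales that move in turn.** For a prefix $v$, let $L(v)=P^*(v)/P(v)$ and $N(v)=W(v)/L(v)$. At the empty prefix $L=1$, and $1\le LN\le m^2$ always.

By (1), revealing an action leaves $N$ fixed. Revealing a state leaves $L$ fixed. In either case the other coordinate keeps its conditional mean, because $W=LN$ is a $P$-martingale. So for any $F$ that is concave in each argument separately, Jensen's inequality at each step gives

$$
\mathbb E\,F(L(\tau),N(\tau))\le F(1,\mathbb Ew). \tag{2}
$$

**Step 2: The test function.** Fix $y>0$ and define

$$
\varphi_x(L,N)=(x-L)(xN-m)-(x-L)_+(xN-m)_+,\qquad F=\int_0^y x^{p-2}\varphi_x\,dx .
$$

The integral converges because $p>1$. The first product is affine in each argument and the second is convex in each, so $F$ is separately concave. With $J=m/N$,

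$$
\varphi_x=N(x-L)(x-J)\,\mathbf 1\{x<\max(L,J)\}.
$$

The constraint $1\le LN\le m^2$ says that $L/J\in[1/m,m]$. On this domain $F$ has three properties.

*(i) $F\ge0$.* Let $x_0=\min(L,J)$ and $x_1=\max(L,J)$. The integrand is positive on $(0,x_0)$, negative on $(x_0,x_1)$ and zero afterwards. It therefore suffices to check $y=x_1$, where

$$
F=\frac{Nx_1^p}{p}\left(\frac{x_0}{p-1}-\frac{x_1}{p+1}\right).
$$

This is nonnegative because $x_1/x_0\le m=(p+1)/(p-1)$.

*(ii) If $L\ge2my$, then $F\ge\frac{my^{p-1}}{2(p-1)}(L-y)$.* Here $J\ge L/m\ge2y$. So for $x\le y$ we have $\varphi_x=m(L-x)(1-x/J)\ge m(L-y)/2$.

*(iii) If $L=1$, then $F\le m/(p-1)$.* For $x<x_0\le1$ we have $\varphi_x\le NLJ=m$. For larger $x$ we have $\varphi_x\le0$.

**Step 3: The upper bound.** Inserting (i)–(iii) into (2) gives

$$
\mathbb E(L-2my)_+\le2y^{1-p}.
$$

If $P(\mathcal E)=0$, then $P^*(\mathcal E)=0$. Otherwise let $\delta=P(\mathcal E)$ and take $y=(m\delta)^{-1/p}$. Then

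$$
P^*(\mathcal E)=\mathbb E[L\mathbf 1_{\mathcal E}]\le2my\delta+2y^{1-p}=4(m\delta)^\alpha .
$$

Finally, $\log m\le\log3+m/3-1\le(m+1)/3$, so $m^\alpha\le e^{2/3}<2$.

**Step 4: The session chain.** Fix $1<A<B<m^2$ and a length $K$, and set

$$
q=\frac{B-A}{m^2-A},\qquad b=\frac{A-1}{B-1},\qquad z=\frac BA .
$$

At each step $t\le K$ there are two actions.

- *Stop* ends the episode with return $0$.
- *Try* leads with probability $q$ to a winning state, whose only action pays $R_{\max}$ and ends the episode. Otherwise the episode survives to step $t+1$.

The logging policy tries with probability $b$. Survivors of all $K$ steps enter a one-step *ending* with mean weight $A$. The default ending is a choice between returns $0$ and $R_{\max}$, with the latter logged with probability $(A-1)/(m^2-1)$.

Backward induction gives $W(h_t,\text{try})=qm^2+(1-q)A=B$ and $W(h_t)=bB+1-b=A$. Hence each try multiplies $L$ by $z$, and a stop multiplies it by $1/A$.

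The *balanced chain* with parameter $\ell$ uses $\eta=\ell/K\le\log m$, with $A=me^{-\eta/2}$ and $B=me^{\eta/2}$. Then $z=e^\eta$. Since $AB=m^2$, we have $1-q=zb$, so each step is survived with logging probability $zb^2$.

As a function of $\eta$, the quantity $\log b$ is smooth and odd, with derivative $-m/(m-1)$ at zero. Thus $\log(zb^2)=-p\eta+O(\eta^3)$, with a constant depending only on $m$. For $k\le K$,

$$
P(\text{survive }k\text{ steps})=z^{-pk}e^{O(\ell^3/K^2)},\qquad P^*(\text{survive }k\text{ steps})=z^{(1-p)k}e^{O(\ell^3/K^2)}. \tag{3}
$$

Take $\ell=p^{-1}\log(1/\delta)$ and $k=K\to\infty$. The two probabilities tend to $\delta$ and $\delta^\alpha$. ∎

### A.2 A Transfer Lemma

The next lemma moves bounds from $Q$ to $P^*$. Its summation by parts is standard in martingale $H^1$–BMO duality (Garsia, 1973). Theorem 4.1 supplies the constant.

**Lemma A.1.** *For each instance and temperature, there are a number $\Lambda\le\min\{T,6m\}$ and a probability distribution $\nu$ on histories such that every function $k\ge0$ satisfies*

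$$
\mathbb E^*\sum_t k(h_t)\le\Lambda\ \mathbb E_{h_t\sim\nu}\,\mathbb E_Q\Big[\sum_{j\ge t}k(h_j)\,\Big|\,h_t\Big].
$$

*Proof.* Let $Z_t=P^*(h_t)/Q(h_t)$ and $\bar Z_t=\max_{j\le t}Z_j$, with $\bar Z_0=0$. Then

$$
\mathbb E^*\sum_tk(h_t)\le\mathbb E_Q\sum_t\bar Z_t\,k(h_t)=\mathbb E_Q\sum_t(\bar Z_t-\bar Z_{t-1})\sum_{j\ge t}k(h_j).
$$

This is the claimed inequality, with $\Lambda=\mathbb E_Q\bar Z_T$ and $\nu(h_t)=Q(h_t)(\bar Z_t-\bar Z_{t-1})/\Lambda$. Also $\Lambda\le\sum_t\mathbb E_QZ_t=T$.

Let $\mathcal E_x=\{\bar Z_T>x\}$. Splitting at the first time that $Z_t$ exceeds $x$ gives $xQ(\mathcal E_x)\le P^*(\mathcal E_x)\le1$. Since $P\le m^2Q$ and $m^{2\alpha}<4$, Theorem 4.1 gives $P^*(\mathcal E_x)\le32Q(\mathcal E_x)^\alpha\le32x^{-\alpha}$. Therefore

$$
\Lambda\le1+\int_1^\infty\min\{1,32x^{-\alpha}\}\frac{dx}x=1+\frac{1+\log32}{\alpha}\le6m. \qquad ∎
$$

### A.3 Proposition 4.2 Proof

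**Step 1: Upper bound.** The claim is trivial for $\lambda<R_{\max}$, so assume $\lambda\ge R_{\max}$. Let $U(v)=\mathbb E[R\mid v]$ and $G=W-1-U/\lambda$. Then $G$ is a $P$-martingale with values in $[0,(R_{\max}/\lambda)^2]$, because $0\le e^x-1-x\le x^2$ on $[0,1]$.

Under $P^*$, only the action steps change the mean of $U$. By (1),

$$
V^{\pi^*_\lambda}-V^{\pi_\beta}=\mathbb E^*\sum_t\frac{\operatorname{Cov}_{a\sim\pi_\beta}\big(W(h_t,a),U(h_t,a)\big)}{W(h_t)} .
$$

Let $k(h)=\operatorname{Var}_{a\sim\pi_\beta}G(h,a)$. Each covariance equals $\lambda[\operatorname{Var}W-\operatorname{Cov}(W,G)]$, which is at least $-\lambda k(h_t)/4$.

By orthogonality of martingale increments, $\mathbb E[\sum_{j\ge t}k(h_j)\mid h_t]\le(R_{\max}/\lambda)^4/4$. The corresponding conditional expectation under $Q$ is at most $m^2$ times as large. Using $W\ge1$, Lemma A.1 and $m\le\sqrt e$, we obtain

$$
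V^{\pi_\beta}-V^{\pi^*_\lambda}\le\frac{3m^3}{8}\,\frac{R_{\max}^4}{\lambda^3}\le\frac{2R_{\max}^4}{\lambda^3}.
$$

**Step 2: Lower bound.** Let $g=\lambda\log\cosh(R_{\max}/2\lambda)$, which has order $R_{\max}\min\{1,R_{\max}/\lambda\}$. Two actions are logged with equal probability. The first leads to return $0$ or $R_{\max}$ by a fair coin. The second pays $(R_{\max}+g)/2$.

The target gives the first action log-odds $g/2\lambda$, although its mean return is lower by $g/2$. The loss is $\frac g4\tanh\frac{g}{4\lambda}$, which has the claimed order. ∎

### A.4 Theorem 4.4 Proof

**Step 1: Upper bound.** If $\sigma>\lambda/4$, then $7\Delta\ge R_{\max}$ and there is nothing to prove. So assume $\kappa:=\lambda^2/(16\sigma^2)\ge1$.

Fix $\xi$ and let $Y(v)=\mathbb E_Q[e^{\xi/\lambda}\mid v]$. Then $\pi_\lambda(a\mid h)=\pi^*_\lambda(a\mid h)Y(h,a)/Y(h)$, so

$$
k(h):=D_{\rm KL}\big(\pi^*_\lambda(\cdot\mid h)\,\|\,\pi_\lambda(\cdot\mid h)\big)=\mathbb E_Q[\log Y(h)-\log Y(h,a)\mid h].
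$$

By Jensen's inequality, transitions also decrease $\log Y$ in $Q$-expectation. Let $X=(\xi-\mathbb E_Q[\xi\mid h_t])/\lambda$. Telescoping, and then using $e^x\le x+e^{x^2}$, gives

$$
\mathbb E_Q\Big[\sum_{j\ge t}k(h_j)\,\Big|\,h_t\Big]\le\log\mathbb E_Q[e^X\mid h_t]\le\log\mathbb E_Q[e^{X^2}\mid h_t].
$$

Write $\mathcal K=D_{\rm KL}(P^*\|P^{\pi_\lambda})=\mathbb E^*\sum_tk(h_t)$. Lemma A.1 and two applications of Jensen's inequality yield

$$
e^{\kappa\mathcal K/\Lambda}\le\mathbb E_{h_t\sim\nu}\,\mathbb E_Q[e^{\kappa X^2}\mid h_t].
$$

None of $\nu$, $Q$ and $\Lambda$ depends on $\xi$. For fixed $h_t$ and $\tau$, Hölder's inequality shows that $X$ is $(2\sigma/\lambda)$-sub-Gaussian. Hence $\mathbb E_\xi e^{\kappa X^2}\le\sqrt2$.

By Markov's inequality, $\mathcal K\le(\Lambda/\kappa)\log(2/\delta)$ with probability at least $1-\delta$. Pinsker's inequality then gives

$$
|V^{\pi^*_\lambda}-V^{\pi_\lambda}|\le R_{\max}\frac\sigma\lambda\sqrt{8\Lambda\log(2/\delta)}.
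$$

Since $8\Lambda\le48\min\{T,m\}$, this proves (a).

**Step 2: The noise for the lower bound.** Set

$$
\epsilon=\tfrac\sigma2\sqrt{\log(1/\delta)},\qquad \gamma=1-e^{-\epsilon/\lambda}\ge\tfrac12\min\{1,\epsilon/\lambda\},\qquad x_\pm=\lambda\log(1\pm\gamma).
$$

Then $|x_\pm|\le\epsilon$. Let $\zeta_+$ and $\zeta_-$ be independent. Each $\zeta_\pm$ takes the values $x_\pm$ and $-x_\pm$ with probability $\sqrt\delta$ each, and is zero otherwise.

These variables are symmetric, and for $j\ge1$,

$$
\mathbb E\zeta_\pm^{2j}\le2\sqrt\delta\,\epsilon^{2j}\le2\sqrt\delta\,e^{\epsilon^2/\sigma^2}j!\,\sigma^{2j}=2\delta^{1/4}j!\,\sigma^{2j}\le(2j-1)!!\,\sigma^{2j}.
$$

So both are $\sigma$-sub-Gaussian. Each trajectory below meets at most one of them, once, so Assumption 4.3 holds.

With probability $\delta$, both $\zeta_+=x_+$ and $\zeta_-=x_-$. We work on this event, on which the two noises multiply weights by $1+\gamma$ and $1-\gamma$.

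**Step 3: The case $\min\{T,m\}\le16$.** Use a single choice between returns $0$ and $R_{\max}$, logged so that the target is uniform. Put $\zeta_+$ on the first action and $\zeta_-$ on the second. The value falls by $R_{\max}\gamma/2\ge c\Delta$.

**Step 4: The case $\min\{T,m\}>16$.** Use the session chain with $A=m$ and $B=2m$. Then $q=1/(m-1)$, and the target stops with probability $1/(2m-1)$ at each step. Let $K$ be the largest odd integer not exceeding $\min\{T-1,(m-1)/4\}$. Then $K\ge\min\{T,m\}/10$, and the target survives all $K$ steps with probability at least $1-2K/(m-1)\ge1/2$.

Split *try* into two actions with signs $\pm$, each logged with probability $b/2$. Each sign has its own winning state, whose action carries the noise $\zeta_\pm$. The surviving states record the step and the running sum of signs. There are two endings, both of mean weight $m$.

- A positive sum leads to the sure return $R_{\max}/2$.
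- A negative sum leads to the default ending. Under both $\pi^*_\lambda$ and $\pi_\lambda$, it is worth $R_{\max}m/(m+1)\ge3R_{\max}/4$.

By backward induction, the noisy mean weights of the two tries are $B\pm\gamma qm^2=B(1\pm\gamma')$, where $\gamma/2\le\gamma'\le\gamma$. The mean weight at each surviving state remains $A$.

The noise therefore leaves the probabilities of stopping, winning and surviving unchanged. Given survival, the signs are independent, with mean $0$ under $\pi^*_\lambda$ and mean $\gamma'$ under $\pi_\lambda$.

Let $M(x)$ be the probability that $K$ independent signs of mean $x$ have a positive sum. It is increasing, with $M(0)=1/2$. For $0\le x\le K^{-1/2}$,

$$
M'(x)=\frac K{2^K}\binom{K-1}{(K-1)/2}(1-x^2)^{(K-1)/2}\ge c'\sqrt K
$$

for a universal $c'>0$. Hence

$$
V^{\pi^*_\lambda}-V^{\pi_\lambda}\ge\frac{R_{\max}}8\Big(M(\gamma')-\frac12\Big)\ge\frac{c'R_{\max}}8\min\{1,\gamma'\sqrt K\}\ge c\Delta. \qquad ∎
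$$

### A.5 Theorem 5.1 Proof

Let $u=d/n$. All constants, including those hidden in $\asymp$, depend only on $m$. By the assumption $n\ge Cd$, we may take $u$ to be small.

**Step 1: Error under the logging law.** We adapt the standard likelihood argument (see Foster et al., 2024) to weighted data. For $\pi\in\Pi$, define on the support of $P$

$$
\rho=\prod_t\frac{\pi(a_t\mid h_t)}{\pi^*_\lambda(a_t\mid h_t)},\qquad f_\pi=(1-\rho)_+ .
$$

Then $D_{\rm TV}(P^\pi,P^*)=\mathbb E^*f_\pi$.

Actions under $Q$ follow $\pi^*_\lambda$, so $\mathbb E_Q\rho\le1$. Equivalently, $\mathbb E[w(1-\rho)]\ge0$. We also have $2(1-\sqrt\rho)=(1-\sqrt\rho)^2+(1-\rho)$ and $f_\pi\le2|1-\sqrt\rho|$. Since $w\ge1$, it follows that

$$
\mathbb E[w(1-\sqrt\rho)]\ge\tfrac18\mathbb Ef_\pi^2 .
$$

Apply $x^\theta\le1+\theta(x-1)$ with $x=\sqrt\rho$ and $\theta=w/m^2\le1$. This gives

$$
\mathbb E\,\rho^{\,w/(2m^2)}\le\exp\big(-\mathbb Ef_\pi^2/(8m^2)\big).
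$$

The algorithm can select $\pi$ only if $\prod_i\rho(\tau^i)^{w(\tau^i)}\ge1$. By Markov's inequality, this has probability at most $\exp(-n\mathbb Ef_\pi^2/(8m^2))$. Summing over $\Pi$ gives $\mathbb E_{\rm data}\exp(n\mathbb Ef_{\hat\pi}^2/(8m^2))\le2^d$. By Jensen's inequality,

$$
\mathbb E_{\rm data}\,\mathbb Ef_{\hat\pi}^2\le8m^2u. \tag{4}
$$

**Step 2: Error under deployment.** Let $\phi(s)=\mathbb E_{\rm data}P(f_{\hat\pi}>s)$. By (4), we have $\int_0^12s\phi(s)\,ds\le8m^2u$ and $\phi(s)\le8m^2u/s^2$. Theorem 4.1 and concavity give

$$
\mathbb E_{\rm data}\,\mathbb E^*f_{\hat\pi}\le8\int_0^1\phi(s)^\alpha ds\le8\sqrt u+8\int_{\sqrt u}^1\phi(s)^\alpha ds .
$$

If $\alpha\ne1/2$, the pointwise bound on $\phi$ makes this $O(u^{\min\{\alpha,1/2\}})$. If $\alpha=1/2$, Cauchy–Schwarz bounds the last integral by

$$
\Big(\int_0^1 s\phi(s)\,ds\Big)^{1/2}\Big(\int_{\sqrt u}^1\frac{ds}s\Big)^{1/2}=O\big(\sqrt{u\log(1/u)}\big).
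$$

This proves (a).

**Step 3: Reduction to two instances.** We use Assouad's method (Tsybakov, 2009). Take two instances, labeled $\pm$, with common transitions. Let $1-H$ be the Hellinger affinity $\sum\sqrt{P_+P_-}$ between their laws for one logged trajectory, including its rewards. Let $D$ be the total variation distance between their target laws. Suppose $H\le u/2$.

For $\omega\in\{\pm\}^d$, let the initial state select one of $d$ disjoint copies uniformly, where copy $i$ has type $\omega_i$. Let $\Pi$ consist of the resulting targets.

Flipping one coordinate of $\omega$ gives two data laws with affinity $(1-H/d)^n\ge1/2$. By Le Cam's inequality, their pointwise minimum has mass at least $1/8$.

The error of any policy is the average of its errors on the $d$ copies. On each copy, its errors against the two possible targets sum to at least $D$. Averaging over $\omega$ and pairing neighbors shows that every algorithm has worst-case expected error at least $D/16$. It remains to construct the pairs.

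**Step 4: The case $\alpha>1/2$.** Use one state and two actions, both with reward zero. Log the first action with probability $(1\pm\gamma)/2$, where $\gamma^2=u/2$. Then $H=1-\sqrt{1-\gamma^2}\le u/2$ and $D=\gamma$.

**Step 5: The case $\alpha<1/2$.** Use the balanced chain with $\ell$ large and $K=\lceil\ell^{3/2}\rceil$. The error factors in (3) are then bounded, and $A\ge\sqrt m$.

Let the ending have two equally logged actions, with weights $1$ and $2A-1\le m^2$. The sign decides which action has the larger weight. The two instances differ only in these rewards, so

$$
H=P(\text{survive})\le C_1e^{-p\ell},\qquad D=(1-1/A)\,P^*(\text{survive})\asymp e^{-(p-1)\ell}.
$$

Choosing $\ell=p^{-1}\log(2C_1/u)$ gives $H\le u/2$ and $D\asymp u^\alpha$.

A policy in $\Pi$ loses nothing on a copy where its sign is correct. On a copy where its sign is wrong, it loses $D\lambda\log(2A-1)\ge DR_{\max}/4$. Applying Step 3 to this loss proves (c).

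**Step 6: The case $\alpha=1/2$.** Here $p=2$. Use the balanced chain with $K=\lceil\ell^{3/2}\rceil$ and the default ending.

At step $t$, split *stop* into two actions. The first receives the fraction $(1\pm\gamma_t)/2$ of the logged stops, where $\gamma_t=z^{t-1-K}$. Both actions have weight $1$, so the target keeps these fractions.

Since $1-b\asymp\eta$, equation (3) gives $P(\text{stop at }t)\asymp\eta z^{-2t}$ and $P^*(\text{stop at }t)\asymp\eta z^{-t}$. Therefore

$$
H\le\sum_{t=1}^KP(\text{stop at }t)\,\gamma_t^2\le C_2\,\ell e^{-2\ell},\qquad D=\sum_{t=1}^KP^*(\text{stop at }t)\,\gamma_t\asymp\ell e^{-\ell}.
$$

Choose the large root $\ell$ of $C_2\ell e^{-2\ell}=u/2$. Then $\ell\asymp\log(1/u)$ and $D\asymp\sqrt{u\log(1/u)}$.

In Steps 5 and 6 the horizon is $K+1=O(\log^{3/2}(1/u))$. This completes (b). ∎
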